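\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
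\newcommand{\abs}[1]{\lvert#1\rvert}

\title[A finite free dual decomposition]{A Finite Free Dual Decomposition for HDLSS Principal Component Analysis:\\
Eigenvalue Locations and Optimal Score-Oracle Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the dual sample covariance of $n$ observations from a $d$-dimensional sub-Gaussian factor model.  Nakayama (2026) approximates it by a score matrix plus a scalar shift, with a remainder of order $q_0\sqrt{\log n}+b_0\log n$, where $q_0$ and $b_0$ are the Frobenius and operator norms of the bulk covariance.  In general no scalar shift brings the error below $q_0/\sqrt n$.  We replace the shift by an explicit differential operator acting on the characteristic polynomial of the score matrix.  Each empirical eigenvalue then lies within $O(q_0/n+b_0\log n/\sqrt n)$ of the corresponding root, with exponential tails.  The bound holds for all dimensions, bulk spectra, signal ranks and signal strengths, needs no eigengap, and is optimal apart from the logarithm.  The counting functions of the eigenvalues and of the roots differ by $O(\log d)$.  As consequences, we find the leading bias of block noise reduction and show that a harmonic-mean correction recovers the score oracle at the minimax rate.
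\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Principal component analysis (PCA) reads the strength of latent factors from the eigenvalues of a sample covariance matrix.  In fixed dimension these eigenvalues are consistent \citep{Anderson1963}.  If the dimension $d$ is proportional to the sample size $n$, they are biased and undergo a phase transition \citep{Johnstone2001,BaikEtAl2005}.  In the high-dimension, low-sample-size (HDLSS) regime $d\gg n$, the noise acts on the dual covariance $S_D$ almost as a multiple of the identity \citep{HallEtAl2005,JungMarron2009}.  The noise-reduction methodology (NRM) of \citet{YataAoshima2012} estimates this multiple and removes it.

\citet[Theorem~4.1]{Nakayama2026} gave a nonasymptotic form of this picture.  Let $r=n-1$, let $P_n$ be the centering projection, and let $A_s$ be the dual covariance of the signal scores.  Write $\tau_0,q_0,b_0$ for the trace, Frobenius norm and operator norm of the bulk covariance.  For independent sub-Gaussian factors, with probability at least $1-2e^{-u}$,
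\begin{equation}\label{eq:source}
S_D=A_s+\frac{\tau_0}{r}P_n+E_N,\qquad
\norm{E_N}_{\op}\le C\bigl(q_0\sqrt L+b_0L\bigr),\qquad L=u+\log(2n^2).
\end{equation}
The guarantees in that paper for NRM and block NRM (bNRM) follow from the eigenvalue approximation implied by \eqref{eq:source}.  A standard net argument lowers the remainder to the order $q_0/\sqrt n+b_0$.  Better concentration inequalities cannot go further, because the bulk really does spread the spectrum over a width $q_0/\sqrt n$.

The observation behind the present paper is that almost all of this spreading is deterministic.  On characteristic polynomials, the shift in \eqref{eq:source} is the operator $\prod_j\exp(-\lambda_j\partial_x/r)$, where $\lambda_j$ runs over the bulk eigenvalues.  We use $\prod_j(1-\lambda_j\partial_x/r)$ instead and obtain
\begin{equation}\label{eq:new}
S_D=\Gamma+E_*,\qquad
\norm{E_*}_{\op}\le C\Bigl(\frac{q_0\sqrt L}{n}+\frac{b_0L}{\sqrt n}\Bigr),
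\end{equation}
where the spectrum of $\Gamma$ is an explicit function of the spectra of $A_s$ and of the bulk covariance.

The operator itself is known.  It produces the expected characteristic polynomial used by \citet{BatsonEtAl2012} and \citet{MarcusEtAl2015}, and it is a finite free convolution in the sense of \citet{MarcusEtAl2022}.  The method of interlacing families compares an eigenvalue with a root of this polynomial from one side and with positive probability.  \citet{DetteImhof2007} proved a two-sided high-probability approximation for the Laguerre and Hermite ensembles, which covers a Gaussian isotropic bulk without signal.  \citet{GorinMarcus2020} obtained finite free convolutions as $\beta\to\infty$ limits of invariant models.

Three other lines of work are close to \eqref{eq:new}.  Sharp matrix concentration compares the spectrum, as a set, with that of a free model \citep{BrailovskayaVanHandel2024,BandeiraEtAl2024}.  It applies to far more general matrices, but here its error contains a term of order $q_0n^{-3/4}(\log n)^{3/4}$.  Local laws locate individual eigenvalues up to factors $n^{\eps}$, under regularity conditions on the spectrum and restrictions on $d/n$ \citep{BloemendalEtAl2016,KnowlesYin2017,MaMisiakiewicz2026}.  Finally, \citet{DinhEtAl2026} reduce the leading eigenvalues to the sample score block with error $\sqrt{\lambda_1\tr\Sigma}/n$, where $\Sigma$ is the population covariance.  They need only eighth-moment conditions, but assume bounded rank, a fixed relative gap and $\tr\Sigma=o(n\lambda_1)$.

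\subsection{Contributions}
There are four results.
\begin{enumerate}
\item Theorem~\ref{thm:main} proves \eqref{eq:new}.  It divides the two terms of \eqref{eq:source} by $n$ and $\sqrt n$, and for a single eigenvalue it also removes the logarithm from the first term.  The scores, their rank and the bulk spectrum are arbitrary.
\item Theorem~\ref{thm:count} bounds the difference of the counting functions by $O(\log d)$.  This is the finer statement where eigenvalues are crowded.
\item Theorem~\ref{thm:harmonic} identifies a bias of bNRM of order $q_0^2/(ns_i)$ relative to the score eigenvalue $s_i$, and removes it without knowledge of the bulk spectrum.
\item Section~\ref{sec:sharp} gives lower bounds, including a minimax bound for score-oracle recovery.
\end{enumerate}

The gain concerns eigenvalues, since the eigenvectors of $\Gamma$ are those of $S_D$.  Unlike \citet{Nakayama2026}, we do not track how constants depend on the sub-Gaussian norm.

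\section{Model and notation}\label{sec:setup}
\subsection{Dual representation}
The $d\times n$ data matrix is
\begin{equation}
X=H_s\Lambda_s^{1/2}Z_s+H_0\Lambda_0^{1/2}Z_0,
\end{equation}
where $[H_s,H_0]$ is orthogonal, $\Lambda_s=\diag(\lambda_1,\ldots,\lambda_m)$ and $\Lambda_0=\diag(\lambda_{m+1},\ldots,\lambda_d)\ne0$.  Bulk indices with $\lambda_j=0$ are discarded.  We assume $r=n-1\ge2$ and put
\[
P_n=I_n-n^{-1}\ind_n\ind_n^\top,\qquad
S_D=r^{-1}P_nX^\top XP_n,\qquad
A_s=r^{-1}P_nZ_s^\top\Lambda_sZ_sP_n.
\]
From now on these matrices act on $\ind_n^\perp$, which we identify with $\R^r$.  Let $\zeta_j\in\R^r$ be the projection of the row of $Z_0$ belonging to $\lambda_j$.  Then
\begin{equation}\label{eq:split}
S_D=A_s+G,\qquad G=\frac1r\sum_{j>m}\lambda_j\zeta_j\zeta_j^\top.
\end{equation}
Eigenvalues and real roots are always listed in decreasing order, with multiplicity.

\subsection{Distributional assumption}
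\begin{assumption}[Quadratic concentration, QC]
Conditionally on $Z_s$, the vectors $\zeta_j$ are independent and, for some $K_0\ge1$,
\begin{equation}\label{eq:qc}
\E\exp(\zeta_j^\top B\zeta_j-\tr B)\le\exp(K_0^2\norm B_{\F}^2)
\quad\text{for all symmetric $B$ with }\norm B_{\op}\le1/K_0.
\end{equation}
\end{assumption}
The model SG-I of \citet{Nakayama2026} requires all entries of $Z_s$ and $Z_0$ to be independent and standardized, with $\psi_2$ norm at most $K$.  By the Hanson--Wright inequality \citep{RudelsonVershynin2013}, it implies QC with $K_0$ an absolute multiple of $K^2$.  QC places no condition on the law of the scores.

We condition on $Z_s$ throughout.  The positive constants $c,C$ depend only on $K_0$.  Applying \eqref{eq:qc} to small multiples of $B$ shows that $\zeta_j^\top B\zeta_j-\tr B$ has mean zero and $L^2$ norm at most $C\norm B_{\F}$, for every symmetric $B$.

\subsection{The finite free oracle}
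\begin{definition}[Finite free oracle]
Let $s_1,\ldots,s_r$ be the eigenvalues of $A_s$.  The finite free oracle is the list $\gamma_1,\ldots,\gamma_r$ of roots of
\begin{equation}\label{eq:oracle}
\prod_{j>m}\Bigl(1-\frac{\lambda_j}{r}\,\partial_x\Bigr)\prod_{l=1}^r(x-s_l).
\end{equation}
\end{definition}
These roots are real by Lemma~\ref{lem:roots}.  Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\tau_0,q_0,b_0$ & $\tr\Lambda_0$, $\norm{\Lambda_0}_{\F}$, $\norm{\Lambda_0}_{\op}$\\
$a_i,s_i$ & eigenvalues of $S_D$ and $A_s$ on $\ind_n^\perp$\\
$\gamma_i$ & roots of \eqref{eq:oracle}\\
$q_J^2,b_J$ & $\sum_{j\in J}\lambda_j^2$ and $\max_{j\in J}\lambda_j$, for a set $J$ of bulk indices\\
$V_J$ & $q_J^2+rb_J^2$\\
$\Delta_*(u)$ & the remainder bound \eqref{eq:delta}\\
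\bottomrule
\end{tabular}
\end{table}

\section{Concentration and polynomial tools}\label{sec:tools}
\begin{lemma}[Scalar-shift bound]\label{lem:net}
Under QC, with probability at least $1-2e^{-u}$,
\[
\norm{G-(\tau_0/r)I_r}_{\op}\le\frac Cr\bigl\{q_0\sqrt{r+u}+b_0(r+u)\bigr\}.
\]
\end{lemma}
This is standard.  For a unit vector $v$, condition \eqref{eq:qc} gives Bernstein's inequality for the sum $\sum_j\lambda_j\{(v^\top\zeta_j)^2-1\}$, and one takes a union bound over a $1/4$-net of at most $9^r$ points \citep[Chapter~4]{Vershynin2018}.

The rest of this section is deterministic.  Let $M$ be a symmetric $r\times r$ matrix with eigenvalues $\alpha_k$, let $J$ be a set of bulk indices, and put $y_j=1/\lambda_j$.  Define
\begin{equation}
F(x)=F[M,J](x)=\prod_{j\in J}(y_j-\partial_x)\prod_{k=1}^r(x-\alpha_k).
\end{equation}
A subscript $k$ on $F$ deletes the factor $x-\alpha_k$, and a superscript $j$ deletes the operator $y_j-\partial_x$.  The product rule gives
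\begin{equation}\label{eq:rec}
F'=\sum_kF_k,\qquad F=y_jF^j-\sum_kF_k^j,\qquad F=(x-\alpha_k)F_k-\sum_{j\in J}F_k^j.
\end{equation}
These identities remain valid after any number of deletions.  They are the recursions of a vertex-weighted matching polynomial of a complete bipartite graph, and the next lemma is essentially due to \citet{HeilmannLieb1972}.

\begin{lemma}[Real roots and interlacing]\label{lem:roots}
The polynomial $F$ and all its deletions have only real roots.  Fix $j\in J$, let $\mu_1,\ldots,\mu_r$ be the roots of $F^j$, and set $\mu_0=\infty$.
\begin{enumerate}
\item[(a)] There is a doubly stochastic matrix $\pi$ with $F_k^j/F^j=\sum_l\pi_{lk}/(x-\mu_l)$.  In particular, the $l$th root of $F_k^j$ lies in $[\mu_{l+1},\mu_l]$.
\item[(b)] For $w\in[0,\infty)^r$ and $W=\pi w$, the polynomial
\begin{equation}\label{eq:Fw}
F^{j,w}:=F-\sum_k(w_k-1)F_k^j=F^j\cdot\Bigl(y_j-\sum_l\frac{W_l}{x-\mu_l}\Bigr)
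\end{equation}
has real roots, the $l$th of which lies in $[\mu_l,\mu_{l-1}]$.
\item[(c)] If the $\alpha_k$ are distinct, the roots of $F$ and $F^j$ are simple and interlace strictly.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\im z>0$.  Induction on the number of factors and operators in \eqref{eq:rec} gives $F(z)\ne0$, $\im(F/F_k)(z)\ge\im z$ and $\im(F/F^j)(z)\ge0$.  When no factor remains, $F$ is a positive constant.  This proves real-rootedness.

The real rational function $F_k^j/F^j$ maps the upper half-plane into the lower one, so its poles are simple and its residues are nonnegative.  It behaves like $1/x$ at infinity, and $\sum_kF_k^j=(F^j)'$.  This gives (a), if residues are shared equally among coinciding roots.

For (b), the polynomial \eqref{eq:Fw} is a multiple of the characteristic polynomial of $\diag(\mu_l)+\lambda_jvv^\top$ with $v_l=\sqrt{W_l}$.  For (c), if $p$ has simple real roots and $y>0$, then $p'/p=y$ has one solution between consecutive roots and one above the largest.  Apply this once for each operator.
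\end{proof}

Interlacing will be used in the following form.  If $\phi\ge0$ is unimodal and $\nu_l\in[\mu_{l+1},\mu_l]$ for $l<r$, then
\begin{equation}\label{eq:unimodal}
\sum_{l<r}\phi(\nu_l)\ge\sum_{l<r}\min\{\phi(\mu_l),\phi(\mu_{l+1})\}=\sum_{l\le r}\phi(\mu_l)-\max_{l\le r}\phi(\mu_l).
\end{equation}

Suppose that the $\alpha_k$ are distinct and that $\rho$ is a root of $F$.  Since $F=F^j\{y_j-(F^j)'/F^j\}$, the roots $\mu_l$ of $F^j$ satisfy
\begin{equation}\label{eq:kappa}
\sum_l\frac1{\rho-\mu_l}=y_j,\qquad
\kappa_j:=\frac{F^j(\rho)}{F'(\rho)}=\Bigl\{\sum_l\frac1{(\rho-\mu_l)^2}\Bigr\}^{-1}.
\end{equation}
The number $\kappa_j=-\partial\rho/\partial y_j$ will bound the variance that coordinate $j$ contributes to $\rho$.

\begin{lemma}[Total sensitivity of a root]\label{lem:sens}
If the $\alpha_k$ are distinct and $J\ne\emptyset$, then $\sum_{j\in J}\kappa_j\le4V_J$.
\end{lemma}
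\begin{proof}
Replace every $y_j$ by $y_j-\ii\eps$ with $\eps>0$.  Let $\im z\ge4V_J\eps$ and put $\beta=4rb_J^2\eps$.  We claim that at $z$, for $F$ and all its deletions,
\[
F\ne0,\qquad \im(F/F_k)\ge\beta,\qquad \im(F^j/F)\le4\eps\lambda_j^2.
\]
We argue by induction as before.  The last identity in \eqref{eq:rec} gives $\im(F/F_k)\ge\im z-4\eps q_J^2\ge\beta$.  Hence $F\ne0$, which is also clear when no factor remains.

Next put $g_k=F_k^j/F^j$ and $g=\sum_kg_k$.  The induction hypothesis gives $-\im g_k\ge\beta\abs{g_k}^2$, and so $-\im g\ge\beta\abs g^2/r$.  By \eqref{eq:rec},
\[
\im\frac{F^j}{F}=\frac{\eps+\im g}{\abs{y_j-\ii\eps-g}^2}.
\]
If this is positive, then $\abs g^2\le r\eps/\beta\le y_j^2/4$, and the quotient is at most $4\eps\lambda_j^2$.  The claim follows.

By the implicit function theorem, the perturbed polynomial has a root $\rho+\ii\eps\sum_j\kappa_j+O(\eps^2)$.  Its imaginary part is smaller than $4V_J\eps$ by the claim.  Let $\eps\downarrow0$.
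\end{proof}

For a real-rooted polynomial $p$ and $z\notin\R$, write
\[
T(p,z)=\sum_{p(\mu)=0}\abs{z-\mu}^{-2}=-\frac{\im(p'/p)(z)}{\im z}.
\]
The following identity is of the Christoffel--Darboux type familiar for matching polynomials.

\begin{lemma}[Sum rule]\label{lem:sumrule}
For $z\notin\R$,
\[
T(F,z)=\sum_k\Bigl|\frac{F_k(z)}{F(z)}\Bigr|^2+\sum_{j\in J}\sum_k\Bigl|\frac{F_k^j(z)}{F(z)}\Bigr|^2T(F_k^j,z).
\]
\end{lemma}
\begin{proof}
Let $\eta=\im z$.  From $F_k/F_k^j=y_j-(F_k^j)'/F_k^j$ we get $\im(F_k/F_k^j)=\eta T(F_k^j,z)$.  Inserting the reciprocal into the last identity of \eqref{eq:rec} yields
\[
\im\frac F{F_k}=\eta+\eta\sum_j\Bigl|\frac{F_k^j}{F_k}\Bigr|^2T(F_k^j,z).
\]
Multiply by $\abs{F_k/F}^2$.  The left side becomes $-\im(F_k/F)$, whose sum over $k$ is $\eta T(F,z)$.
\end{proof}

\begin{lemma}[Bound on a circle around a root]\label{lem:circle}
Suppose the $\alpha_k$ are distinct.  Let $\rho_1,\ldots,\rho_r$ be the roots of $F$, fix $\rho=\rho_i$, and put $\Theta=\sum_{l\ne i}(\rho-\rho_l)^{-2}$ and $R=1/(2\sqrt\Theta)$.  Then
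\[
\sum_{j\in J}\sum_k\abs{F_k^j(z)/F(z)}^2\le72\qquad\text{whenever }\abs{z-\rho}=R.
\]
\end{lemma}
\begin{proof}
By continuity we may take $z\notin\R$.  Every other root of $F$ is at distance at least $2R$ from $\rho$, so $T(F,z)\le R^{-2}+4\Theta=8\Theta$.  By Lemma~\ref{lem:sumrule}, it suffices to prove $T(F_k^j,z)\ge\Theta/9$.

Let $\phi(x)=(\abs{x-\rho}+R)^{-2}$ and let $\mu_l$ be the roots of $F^j$.  By \eqref{eq:unimodal},
\[
T(F_k^j,z)\ge U:=\sum_l\phi(\mu_l)-\max_l\phi(\mu_l).
\]
Let $\rho'$ be a root of $F$ nearest to $\rho$, and put $g=\abs{\rho-\rho'}\ge2R$.  We bound $U$ in two ways.

First, each $\rho_l$ with $l\ne i$ can be assigned its own root of $F^j$ lying between $\rho_l$ and $\rho$.  At that root $\phi\ge\frac49(\rho-\rho_l)^{-2}$.  A sum minus its largest term is nondecreasing in every term, so $U\ge\frac49(\Theta-g^{-2})$.

Second, subtracting the first equation of \eqref{eq:kappa} at $\rho'$ from the one at $\rho$ gives
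\[
\sum_l\frac1{(\rho-\mu_l)(\rho'-\mu_l)}=0.
\]
Exactly one root $\mu_*$ lies between $\rho$ and $\rho'$.  It has $\phi(\mu_*)\ge4/(9g^2)$, and its term is at most $-4/g^2$.  The other terms are therefore positive with sum at least $4/g^2$.  If one of the other roots is within $2g$ of $\rho$, then $\phi\ge4/(25g^2)$ there.  If none is, each of the other terms is at most $2(\rho-\mu_l)^{-2}\le4\phi(\mu_l)$.  In both cases $\sum_{\mu_l\ne\mu_*}\phi(\mu_l)\ge4/(25g^2)$.  Thus $U\ge4/(25g^2)$, whichever term is the largest.

Together the two bounds give $\Theta\le(\frac94+\frac{25}4)U\le9U$.
\end{proof}

\section{High-probability dual decomposition}\label{sec:dual}
We reveal the vectors $\zeta_j$ one at a time.  At each stage $J$ is the set of hidden indices, and $M$ equals $rA_s$ plus the revealed terms $\lambda_j\zeta_j\zeta_j^\top$.  The roots of $F[M,J]$ are $r\gamma_i$ at the start and $ra_i$ at the end.  If $e_k$ are orthonormal eigenvectors of $M$, the matrix determinant lemma gives
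\begin{equation}\label{eq:update}
y_j\,F[M+\lambda_j\zeta_j\zeta_j^\top,J\setminus\{j\}]=F^{j,w},\qquad w_k=(e_k^\top\zeta_j)^2.
\end{equation}
Note that $\sum_kt_k(w_k-1)$ is a centered quadratic form in $\zeta_j$ whose matrix has eigenvalues $t_k$.

Lemmas~\ref{lem:sens} and~\ref{lem:circle} bound sums over $j$, so some hidden coordinate always has a small effect on a given root.  We reveal that coordinate next.  The choice depends only on the vectors already revealed, and hence the hidden vectors remain independent with their original laws.

\begin{proposition}[Revealing one coordinate]\label{prop:step}
Assume QC, and fix $M$, $J\ne\emptyset$ and $i\le r$.  Let $D_j$ be the $i$th root of \eqref{eq:update} minus the $i$th root of $F[M,J]$.  There is an index $j\in J$, measurable in $M$, such that
\begin{equation}\label{eq:step}
\log\E e^{\nu D_j}\le C\frac{\lambda_j^2}{q_J^2}\bigl(\abs\nu\sqrt{V_J}+\nu^2V_J\bigr)
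\qquad\text{for all }\abs\nu\le\frac c{b_0\sqrt r}.
\end{equation}
\end{proposition}
\begin{proof}
Roots depend continuously on $M$.  By Fatou's lemma, the set of matrices for which a given $j$ satisfies \eqref{eq:step} is closed.  We may therefore assume that $M$ has distinct eigenvalues, and the least admissible $j$ is a measurable choice.  Let $\rho$ be the $i$th root of $F$.

\emph{Step 1: tails.}  Fix $j$ and put $c_l=1/(\rho-\mu_l)$, so that $\sum_lc_l=y_j$ and $\sum_lc_l^2=1/\kappa_j$.  Let $t>0$.  By Lemma~\ref{lem:roots}(b), the event $D_j>t$ is empty unless $\rho+t<\mu_{i-1}$, in which case $1+tc_l>0$ for every $l$.  The function $\sum_lW_l/(x-\mu_l)$ decreases on $(\mu_i,\mu_{i-1})$, so this event implies
\[
\sum_l\frac{W_l}{\rho+t-\mu_l}\ge y_j.
\]
The implication is immediate if all $W_l>0$, and follows by continuity otherwise.  Now
\[
\frac1{\rho+t-\mu_l}=c_l-\frac{tc_l^2}{1+tc_l}\le\wt c_l:=c_l-\frac{tc_l^2}{1+t\abs{c_l}},
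\qquad \abs{\wt c_l}\le\frac{3\abs{c_l}}{1+t\abs{c_l}},
\]
where the last bound uses $t\abs{c_l}<1$ for negative $c_l$.  Since $W_l\ge0$, the event $D_j>t$ implies
\[
t\sum_l(W_l-1)\wt c_l\ge Q:=\sum_l\frac{t^2c_l^2}{1+t\abs{c_l}}\ge\frac{t^2/\kappa_j}{1+t/\sqrt{\kappa_j}}.
\]
The left side is a centered quadratic form in $\zeta_j$.  As $\pi$ is doubly stochastic, its matrix has operator norm at most $3$ and squared Frobenius norm at most $9Q$.  By \eqref{eq:qc} and Markov's inequality, $\Pr(D_j>t)\le e^{-cQ}$.  The same argument with $-c_l$ in place of $c_l$ bounds $\Pr(D_j<-t)$.  Consequently the sub-exponential norm satisfies
\begin{equation}\label{eq:psi}
\norm{D_j}_{\psi_1}\le C\sqrt{\kappa_j}.
\end{equation}

\emph{Step 2: mean.}  Take $R$ from Lemma~\ref{lem:circle}.  For $\abs t<2R$, expand
\[
\frac{tF_k^j(\rho+t)}{F(\rho+t)}=\sum_{p\ge0}\varphi_{kp}^jt^p,
\qquad\text{and put}\qquad v_j=\sum_{p\ge0}R^{2p-2}\sum_k(\varphi_{kp}^j)^2.
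\]
Parseval's identity and Lemma~\ref{lem:circle} give $\sum_jv_j\le72$.  For fixed $j$, define
\[
\xi_p=\sum_k(w_k-1)\varphi_{kp}^j,\qquad Y=\sum_{p\ge0}(R/2)^{p-1}\abs{\xi_p}.
\]
Then $\E\xi_0=0$ and $\norm Y_{L^2}\le C\sqrt{v_j}$.  Moreover $\varphi_{k0}^j=\kappa_j\sum_l\pi_{lk}c_l$, so $\sum_k(\varphi_{k0}^j)^2\le\kappa_j$ and $\norm{\xi_0}_{L^2}\le C\sqrt{\kappa_j}$.

For $\theta\in[0,1]$, the polynomial $p_\theta=(1-\theta)F+\theta F^{j,w}$ has the form \eqref{eq:Fw} and is real-rooted.  It satisfies
\[
\frac{t\,p_\theta(\rho+t)}{F(\rho+t)}=t-\theta\sum_{p\ge0}\xi_pt^p.
\]
If $Y<1$, the right side does not vanish on $\abs t=R/2$.  The $i$th root of $p_\theta$ is continuous in $\theta$ and starts at $\rho$, so $\abs{D_j}<R/2$ and $D_j=\sum_p\xi_pD_j^p$.  This gives $\abs{D_j-\xi_0}\le Y\abs{D_j}$.  Hence $\abs{D_j-\xi_0}\le Y(\abs{D_j}+\abs{\xi_0})$ in all cases, the case $Y\ge1$ being trivial.  By the Cauchy--Schwarz inequality and \eqref{eq:psi},
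\begin{equation}\label{eq:mean}
\abs{\E D_j}\le C\sqrt{\kappa_jv_j}.
\end{equation}

\emph{Step 3: choice of $j$.}  Lemma~\ref{lem:sens} gives $\sum_j\{\kappa_j/(4V_J)+v_j/72\}\le2$, whereas $\sum_j\lambda_j^2/q_J^2=1$.  Some $j$ therefore has
\[
\kappa_j\le8V_J\lambda_j^2/q_J^2\le16rb_0^2,\qquad v_j\le144\lambda_j^2/q_J^2.
\]
By \eqref{eq:psi}, $\log\E e^{\nu D_j}\le\nu\E D_j+C\nu^2\kappa_j$ for $\abs\nu\le c/\sqrt{\kappa_j}$.  Together with \eqref{eq:mean}, this proves \eqref{eq:step}.
\end{proof}

\begin{theorem}[Finite free dual decomposition]\label{thm:main}
Assume QC, let $u\ge1$, and put
\begin{equation}\label{eq:delta}
\Delta_*(u)=C\Bigl\{\frac{q_0\sqrt u}{r}+\frac{b_0(u+\log r)}{\sqrt r}\Bigr\}.
\end{equation}
For every $i\le r$,
\begin{equation}\label{eq:main}
\Pr\bigl\{\abs{a_i-\gamma_i}>\Delta_*(u)\bigr\}\le2e^{-u}.
\end{equation}
Consequently, with probability at least $1-2e^{-u}$,
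\begin{equation}\label{eq:matrix}
S_D=\Gamma+E_*,\qquad\norm{E_*}_{\op}\le\Delta_*(u+\log r),
\end{equation}
where $\Gamma$ commutes with $S_D$ and has eigenvalues $\gamma_1,\ldots,\gamma_r$.  The same conclusions hold if $A_s$ is replaced in \eqref{eq:split} and \eqref{eq:oracle} by any symmetric matrix determined by $Z_s$.
\end{theorem}
\begin{proof}
Fix $i$ and reveal the coordinates in the order supplied by Proposition~\ref{prop:step}.  The increments add up to $r(a_i-\gamma_i)$.  Each step lowers $t=q_J^2$ by $\lambda_j^2$, and $V_J\le t+r\min(b_0^2,t)$.  The integrands below are nonincreasing, so for every order of revealing,
\begin{align*}
\sum_{\text{steps}}\frac{\lambda_j^2}{q_J^2}\sqrt{V_J}
&\le\int_0^{q_0^2}\frac{\sqrt t+\sqrt r\min(b_0,\sqrt t)}{t}\,dt
=2q_0+2b_0\sqrt r\Bigl(1+\log\frac{q_0}{b_0}\Bigr),\\
\sum_{\text{steps}}\frac{\lambda_j^2}{q_J^2}V_J
&\le\int_0^{q_0^2}\frac{t+r\min(b_0^2,t)}{t}\,dt
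=q_0^2+rb_0^2\Bigl(1+2\log\frac{q_0}{b_0}\Bigr).
\end{align*}
Also $\log(q_0/b_0)\le\frac12\log r+q_0/(b_0\sqrt r)$.  By \eqref{eq:step}, the product of the factors $e^{\nu D_j}$, each divided by the exponential of its bound, is a supermartingale.  For $\abs\nu\le c/(b_0\sqrt r)$ we obtain
\[
\log\E e^{\nu r(a_i-\gamma_i)}\le C\abs\nu\bigl(q_0+b_0\sqrt r\log r\bigr)+C\nu^2\bigl(q_0^2+rb_0^2\log r\bigr).
\]
Optimizing Markov's inequality over both signs of $\nu$ shows that, with probability at least $1-2e^{-u}$,
\[
r\abs{a_i-\gamma_i}\le C\Bigl\{q_0+b_0\sqrt r\log r+\sqrt{u(q_0^2+rb_0^2\log r)}+b_0\sqrt r\,u\Bigr\}.
\]
This implies \eqref{eq:main}.  For \eqref{eq:matrix}, take a union bound over $i$ and define $\Gamma$ by replacing $a_i$ with $\gamma_i$ in a spectral decomposition of $S_D$.  No property of $A_s$ other than symmetry was used.
\end{proof}

Where many roots fall in a window of length $\Delta_*$, the sum rule gives a finer comparison.

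\begin{theorem}[Counting functions]\label{thm:count}
Assume QC.  For every $x\in\R$ and $u\ge1$, with probability at least $1-4e^{-u}$,
\[
\bigl|\#\{i:a_i>x\}-\#\{i:\gamma_i>x\}\bigr|\le C(u+\log d).
\]
\end{theorem}
\begin{proof}
By right-continuity, we may assume that $x$ is not one of the $\gamma_i$.  For $\eta>0$, put $z_1=rx+\ii\eta$ and $z_2=rx+2\ii\eta$.  For a polynomial $p$ with real roots $rx+\eta t_l$, define
\[
\mathcal A(p)=\frac12\sum_l\log\frac{4+t_l^2}{1+t_l^2},\qquad
\mathcal B(p)=\sum_l\Bigl\{\frac12+\frac{2\arctan t_l-\arctan(t_l/2)}{\pi}\Bigr\}.
\]
Thus $\mathcal A(p)=\log\abs{p(z_2)/p(z_1)}$ and $\mathcal B(p)=\{2\arg p(z_1)-\arg p(z_2)\}/\pi$, with arguments summed over the linear factors.  The summands of $\mathcal A$ are comparable to $1/(1+t_l^2)$.  Those of $\mathcal B$ differ from $\ind\{t_l>0\}$ by at most $C/(1+t_l^2)$.  Hence the number of roots above $rx$ is $\mathcal B(p)+O(\mathcal A(p))$.

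Suppose that the current polynomial $F=F[M,J]$ has $\mathcal A(F)\ge24$.  Then $T(F,z_h)\ge4/\eta^2$ for $h=1,2$.  Two applications of \eqref{eq:unimodal} give $T(F_k^j,z_h)\ge T(F,z_h)-2/\eta^2\ge T(F,z_h)/2$.  By Lemma~\ref{lem:sumrule}, some $j\in J$ satisfies
\[
\sum_{h=1}^2\sum_k\abs{F_k^j(z_h)/F(z_h)}^2\le4/\abs J.
\]
Reveal the least such $j$ and write $F^{j,w}(z_h)/F(z_h)=1-Y_h$.  Then $\E Y_h=0$ and $\E\abs{Y_h}^2\le C/\abs J$.

The increments of $\mathcal A$ and $\mathcal B$ are bounded by a constant.  Indeed, their summands have bounded variation, and the $l$th roots of $F$ and $F^{j,w}$ both lie in $[\mu_l,\mu_{l-1}]$.  If $\abs{Y_1},\abs{Y_2}\le1/2$, the increments are fixed linear combinations of the real and imaginary parts of $\log(1-Y_h)$.  The branch is the principal one, as is seen by following the real-rooted path $p_\theta$.  In all cases, therefore, each increment $\Xi$ is a real-linear form in $(Y_1,Y_2)$ plus $O(\abs{Y_1}^2+\abs{Y_2}^2)$, and $\abs\Xi\le C\min(1,\abs{Y_1}+\abs{Y_2})$.  It follows that $\E e^{\pm\Xi}\le e^{C/\abs J}$.

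Stop as soon as $\mathcal A<24$, and put $L'=u+\log d$.  By the maximal inequality for nonnegative supermartingales, with probability at least $1-4e^{-u}$ both functionals stay within $C_2L'$ of their initial values, up to and including the stopping time.  The constant $C_2$ does not depend on $\eta$.

As $\eta$ increases, the initial value of $\mathcal A$ runs continuously from $0$ to $r\log2$.  If $r\log2\le24+C_2L'$, the theorem is trivial.  Otherwise choose $\eta$ so that this value is $24+C_2L'$.  On the event above all coordinates are revealed, $\mathcal A\le CL'$ throughout, and $\mathcal B$ changes by at most $C_2L'$.
\end{proof}

\section{NRM, its finite-score target, and harmonic correction}\label{sec:nrm}
Let $1\le m<r$.  Sequential NRM and bNRM are arithmetic means of eigenvalue gaps:
\[
\wt\lambda_i=\frac1{r-i}\sum_{l>i}(a_i-a_l),\qquad
\wh\lambda_i^B=\frac1{r-m}\sum_{l>m}(a_i-a_l),\qquad i\le m.
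\]
Both are $2$-Lipschitz in the maximum norm, as in \citet[Theorem~5.2]{Nakayama2026}.  Theorem~\ref{thm:main} therefore determines their targets at every signal strength.

\begin{corollary}[Finite free targets]
On the event \eqref{eq:matrix}, for all $i\le m$,
\[
\Bigl|\wt\lambda_i-\frac1{r-i}\sum_{l>i}(\gamma_i-\gamma_l)\Bigr|\le2\Delta_*(u+\log r),\qquad
\Bigl|\wh\lambda_i^B-\frac1{r-m}\sum_{l>m}(\gamma_i-\gamma_l)\Bigr|\le2\Delta_*(u+\log r).
\]
\end{corollary}

To recover $s_i$ itself, one should average the gaps harmonically.

\begin{definition}[Harmonic noise reduction]
For $i\le m$ with $a_i>a_{m+1}$, put
\[
\wh\lambda_i^H=\Bigl\{\frac1{r-m}\sum_{l>m}\frac1{a_i-a_l}\Bigr\}^{-1}.
\]
\end{definition}
Up to normalization, this is the estimator that \citet{BaiDing2012} proposed for population spikes when $d$ is proportional to $n$.  We measure its error against the score oracle.

\begin{theorem}[Score-oracle recovery]\label{thm:harmonic}
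Assume QC and let $u\ge1$.  Put $\delta=\Delta_*(u+m)$ and $\ell=q_0/\sqrt r+b_0+\delta$.  There is a constant $C_1$, depending only on $K_0$, such that with probability at least $1-3e^{-u}$ every $i\le m$ with $s_i\ge C_1\ell$ satisfies
\begin{equation}
\abs{\wh\lambda_i^H-s_i}\le C\delta,\qquad
\wh\lambda_i^B-s_i=\frac{(r-1)q_0^2}{r^2s_i}\Bigl\{1+O\Bigl(\frac\ell{s_i}\Bigr)\Bigr\}+O(\delta).
\end{equation}
\end{theorem}
\begin{proof}
Subtract $\tau_0/r$ from $G$, from $S_D$ and from all roots.  This does not change the estimators.  Let $g_l$ be the eigenvalues of $G$, and let $\beta_l$ be the finite free oracle for zero scores.  The centered operator is $1-q_0^2\partial_x^2/(2r^2)+\cdots$, so comparison of coefficients gives
\begin{equation}\label{eq:moments}
\sum_l\beta_l=0,\qquad\frac1r\sum_l\beta_l^2=\frac{(r-1)q_0^2}{r^2}.
\end{equation}
For each $l$, the bounds of Lemma~\ref{lem:net} and \eqref{eq:main} with $u=2$ hold together with positive probability.  Hence $\abs{\beta_l}\le C\ell$.

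Since $x^{r-1}(x-s)=(1-s\partial_x/r)x^r$, the largest oracle root for the rank-one matrix $s_ivv^\top$, with $\norm v=1$, is the solution $x_i>\beta_1$ of
\begin{equation}\label{eq:xi}
\frac1r\sum_l\frac1{x_i-\beta_l}=\frac1{s_i}.
\end{equation}
In particular $x_i=s_i+O(\ell)$.  Take a $1/4$-net, of size at most $9^m$, of the unit sphere in the range of $A_s$.  With probability at least $1-3e^{-u}$, for all indices $i$ under consideration and all $v$ in the net,
\begin{equation}\label{eq:event}
\norm G_{\op}\le C\ell,\qquad
\abs{\lambda_{\max}(s_ivv^\top+G)-x_i}\le C\delta,\qquad
\frac1r\sum_l\abs{g_l-\beta_l}\le C\delta.
\end{equation}
The first two bounds take at most $2+m9^m$ applications of \eqref{eq:main}, with $u+4m$ in place of $u$.  For the third, integrating \eqref{eq:main} gives $\norm{g_l-\beta_l}_{L^u}\le C\Delta_*(u)$, and the inequalities of Minkowski and Markov apply.

We next locate $a_i$ by the usual resolvent argument for low-rank perturbations \citep{BenaychGeorgesNadakuditi2011}.  Let $f_v(x)=v^\top(x-G)^{-1}v$.  If $C_1$ is large, $-f_v'$ is comparable to $s_i^{-2}$ on $[s_i/2,2s_i]$.  The largest eigenvalue of $s_ivv^\top+G$ solves $f_v=1/s_i$.  Thus $\abs{f_v(x_i)-1/s_i}\le C\delta/s_i^2$ on the net, and with twice the constant on the whole unit sphere of the range of $A_s$.  For a suitable $C'$, all these vectors satisfy
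\[
f_v(x_i+C'\delta)<1/s_i<f_v(x_i-C'\delta).
\]
For $x>g_1$, the number of eigenvalues of $S_D$ above $x$ equals the number of eigenvalues of $A_s^{1/2}(x-G)^{-1}A_s^{1/2}$ above $1$.  Comparison with $A_s/s_i$ shows that this number is at most $i-1$ at $x_i+C'\delta$ and at least $i$ at $x_i-C'\delta$.  Hence $a_i=x_i+O(\delta)$.

For $l>m$, interlacing gives $g_l\le a_l\le g_{l-m}$.  Let $f$ be increasing and Lipschitz on $[-C\ell,C\ell]$.  Its average over $a_{m+1},\ldots,a_r$ lies between its averages over the lowest and the highest $r-m$ of the $g_l$.  By \eqref{eq:event} and $m\ell/r\le C\delta$,
\[
\Bigl|\frac1{r-m}\sum_{l>m}f(a_l)-\frac1r\sum_lf(\beta_l)\Bigr|\le C\operatorname{Lip}(f)\Bigl(\frac{m\ell}r+\delta\Bigr)\le C\operatorname{Lip}(f)\,\delta.
\]
With $f(t)=1/(a_i-t)$ and \eqref{eq:xi}, this gives $1/\wh\lambda_i^H=1/s_i+O(\delta/s_i^2)$, which proves the first assertion.  With $f(t)=t$ it gives $\wh\lambda_i^B=x_i+O(\delta)$.  Finally, \eqref{eq:xi} and $\sum_l\beta_l=0$ imply
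\[
x_i-s_i=\frac{s_i}{x_i}\cdot\frac1r\sum_l\frac{\beta_l^2}{x_i-\beta_l},
\]
and the second assertion follows from \eqref{eq:moments}.
\end{proof}

\section{Lower bounds and power-spiked interpretation}\label{sec:sharp}
The lower bounds in this section use standard Gaussian $Z_0$.

\subsection{A scalar shift is insufficient}
Let $A_s=0$ and let $\bar a$ be the mean of the $a_l$.  A direct calculation gives
\[
\E\,\frac1r\sum_l(a_l-\bar a)^2=\frac{(r-1)(r+2)}{r^3}\,q_0^2\ge\frac{q_0^2}r.
\]
Every scalar shift, even a data-dependent one, thus leaves a root-mean-square eigenvalue error of at least $q_0/\sqrt r$.  The change of centering in Theorem~\ref{thm:main} is necessary.

\subsection{Both terms of the remainder are needed}
Let $A_s=svv^\top$ and $s\to\infty$.  Then $r(a_1-s)\to\sum_j\lambda_j(v^\top\zeta_j)^2$.  The limit has variance $2q_0^2$ and kurtosis at most $15$.  By the Paley--Zygmund inequality, it is at distance at least $cq_0$ from any given number with probability at least $c$.  So for every bulk spectrum, no function of the scores predicts $a_1$ uniformly to a smaller order than $q_0/r$.

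If $A_s=0$ and the bulk has a single eigenvalue, then $a_1=b_0\chi_r^2/r$ fluctuates on the scale $b_0/\sqrt r$.  At a fixed confidence level, only the factor $\log r$ in \eqref{eq:delta} can possibly be removed.

\subsection{The fixed-score information limit}
\begin{proposition}[Minimax lower bound]\label{prop:minimax}
Let $m=1$, $\Lambda_0=I_{d-1}$ and $d\ge2n$, and regard the scores as fixed unknown parameters.  There is an absolute constant $c>0$ such that, with $\eps=c\sqrt d/r$, every estimator $\wh s$ and every $s_*>0$ satisfy
\[
\sup\Pr\bigl(\abs{\wh s(X)-s_1}\ge\eps\bigr)\ge\frac14.
\]
The supremum is over $[H_s,H_0]$ and over scores with $s_1\in\{s_*,s_*+2\eps\}$.
\end{proposition}
\begin{proof}
Fix a unit vector $v\perp\ind_n$, take $\Lambda_s^{1/2}Z_s=\sqrt{rs_1}\,v^\top$, and give $[H_s,H_0]$ the Haar distribution.  The law of $X$ given $X^\top X$ is then free of $s_1$.  Moreover $X^\top X=rs_1vv^\top+Z_0^\top Z_0$.

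Use an orthonormal basis whose last vector is $v$.  By the Bartlett decomposition, the Schur complement of the leading $(n-1)\times(n-1)$ block is $rs_1+\chi^2_{d-n}$.  It is independent of all entries other than the last diagonal one, and their law does not involve $s_1$.  The density of $\chi^2_{d-n}$ is unimodal and at most $C/\sqrt d$.  The two laws of $X$ are therefore within total variation distance $2Cr\eps/\sqrt d$, which is at most $1/2$ for small $c$.  Le Cam's two-point inequality completes the proof.
\end{proof}

\subsection{Power-spiked models}
Let $m$ be fixed, let the bulk eigenvalues be bounded above and below, and let $d\ge n\log^2n$.  Then $\Delta_*(u)\asymp\sqrt d/n$ for fixed $u$.  Suppose that $s_i\asymp d^\alpha\gg\sqrt{d/n}$.  Table~\ref{tab:rates} compares the resulting errors.  Harmonic noise reduction attains the rate of Proposition~\ref{prop:minimax} throughout this range, whereas bNRM attains it exactly when $\alpha\ge1/2$.

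\begin{table}[ht]
\centering
\caption{Error relative to $s_i$ at a fixed confidence level.}\label{tab:rates}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Estimator & Result & Order\\
\midrule
bNRM & upper bound from \eqref{eq:source} & $\sqrt{d\log n}$\\
bNRM & upper bound from Lemma~\ref{lem:net} & $\sqrt{d/n}$\\
bNRM & Theorem~\ref{thm:harmonic} & $d^{1-\alpha}/n+O(\sqrt d/n)$\\
Harmonic & Theorem~\ref{thm:harmonic} & $\sqrt d/n$\\
Any & lower bound, Proposition~\ref{prop:minimax} & $\sqrt d/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}
The proof never distinguishes outliers, spectral edges and interior eigenvalues.  Lemma~\ref{lem:circle} adapts its radius to the spacing of the roots and returns an absolute constant in every configuration.  This is why Theorems~\ref{thm:main} and~\ref{thm:count} need no limiting spectral law, regularity condition or bound on the rank.

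Independence of the bulk coordinates is essential to the argument, because it allows them to be revealed in a data-dependent order.  Harmonic noise reduction, like bNRM, uses the signal rank.  We leave open whether $u+\log r$ in \eqref{eq:delta} can be replaced by $\sqrt u$ for $u\le r$, and whether the matrix $\pi$ of Lemma~\ref{lem:roots} leads to equally general predictions for eigenvector overlaps.

\section{Conclusion}\label{sec:conclusion}
Given the scores, the spectrum of the dual covariance is determined by one explicit polynomial, up to errors of order $q_0/n+b_0\log n/\sqrt n$.  The scalar shift is the first-order part of the operator defining this polynomial.  The second-order part accounts for the leading bias of bNRM.  For spikes above the bulk width, harmonic averaging of the gaps removes the bias and, in power-spiked models, recovers the score oracle at the best possible rate.

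\end{document}
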